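# When Can Short-term Recurrence Anderson Mixing Run Without Restarts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term recurrence Anderson mixing stores two secant pairs and orthogonalizes each new pair against them. Its nonlinear version, MST-AM, skips a pair when the cosine of its angle to the stored pairs exceeds a constant $c_q$, and it restarts every $m$ iterations. The restart was introduced for the sake of the analysis. We ask whether it can be removed, and find a sharp threshold. For $c_q\le1/\sqrt3$, the restart-free method converges locally and Q-linearly on every smooth contraction. For every $c_q\in(1/\sqrt3,1)$, it can diverge to infinity on a $C^\infty$ global contraction, from points arbitrarily close to the fixed point. With $s\ge2$ stored pairs and general admissible mixing parameters, the threshold is $1/\sqrt{s+1}$, and it is already sharp for strongly convex minimization. Above the threshold, the worst-case radius of stability is $e^{-\Theta(m)}$, yet $O(\log\log(1/\epsilon))$ well-placed restarts suffice to reach accuracy $\epsilon$.

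## 1 Introduction

Anderson mixing (AM) (Anderson, 1965) accelerates a fixed-point iteration $x_{k+1}=g(x_k)$ using differences of earlier iterates and residuals. With full memory it is essentially GMRES on linear problems (Walker & Ni, 2011). Wei et al. (2022) showed that two stored pairs give the same iterates on strongly convex quadratics, provided each new pair is orthogonalized against them.

This saving has a consequence for nonlinear problems. Limited-memory AM discards a secant pair together with its linearization error. In a short-term recurrence, the error has already been passed to newer pairs when the old pair is discarded. It can therefore survive indefinitely, even where $g$ is exactly affine.

The modified method of Wei et al. (2022), MST-AM, has two protections: a test that skips nearly dependent pairs, and a periodic restart. Their local convergence theorem allows any test constant $c_q\in(0,1)$ and any finite period $m$. They present the restart as a device for limiting higher-order terms in the proof, and report that $m$ has little effect in practice. This suggests a question: *does the theorem remain true for $m=\infty$?* Our contributions are as follows.

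1. We prove that MST-AM with $s$ stored pairs needs no restart if $c_q\le1/\sqrt{s+1}$. Convergence is Q-linear in an explicit, dimension-free neighbourhood, without any assumption on the extrapolation coefficients.

2. We prove that this constant is optimal for every $s\ge2$. Above it, there is a smooth strongly convex function on $\mathbb R^{s+2}$ whose minimizer is a limit of divergent starting points. For the original method, $s=2$, the threshold remains optimal among contractions when every mixing parameter equals one.

3. Above the threshold, we show that a period $m$ costs a factor $e^{-\Theta(m)}$ in the radius of stability. We also give a schedule that preserves Q-linear convergence with doubly logarithmically many restarts.

## 2 Related work

Toth & Kelley (2015) proved local convergence of limited-memory AM assuming bounded coefficients. Evans et al. (2020) identified the gain from the least-squares step. Pollock & Rebholz (2021; 2023) replaced the coefficient assumption by an angle condition and enforced it by filtering. Any fixed positive angle suffices in their residual bounds, because the errors come from a finite window. Our results show that this is false for short-term recurrences.

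The closest works are Wei et al. (2022), Wei et al. (2023) and Tang et al. (2024). The first two analyze nonlinear fixed-point problems under a bounded restart period, and the second obtains Krylov-type bounds between restarts. Tang et al. study AM with truncated Gram–Schmidt orthogonalization. They observe that rounding errors propagate through the stored vectors, and trigger restarts using a scalar error recurrence. Our convergence proof applies such a recurrence to the linearization error, in the manner of the bounded deterioration argument of Broyden et al. (1973). Orthogonalized secant updates with an angle test and restarts go back to Gay & Schnabel (1978).

On the negative side, Mai & Johansson (2020) found a limit cycle for AM(1). Quartz et al. (2026) determined the sharp Lipschitz threshold for its global convergence and constructed divergent orbits for larger windows. They also describe a scalar example of Lerman and Zhang, in which some choices among non-unique minimizing weights cause local divergence. These examples concern windowed AM without safeguards. In ours, the safeguard is enforced and every least-squares matrix has orthonormal columns.

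## 3 Methodology

Let $g:\mathbb R^d\to\mathbb R^d$ and $r_k=g(x_k)-x_k$. The operator $\Delta$ is the forward difference, and all norms are Euclidean.

### 3.1 The modified short-term recurrence Anderson mixing

Fix $c_p>0$, $c_q\in(0,1)$ and mixing parameters $\beta_k>0$. The method stores matrices $P,Q$ with at most $s$ columns. They are emptied at every restart, and $k=0$ counts as a restart. At any other iteration $k$, set $p=\Delta x_{k-1}$, $q=\Delta r_{k-1}$ and $\zeta=Q^{\rm T}q$. The pair is *accepted* if
$$\|P\zeta\|\le c_p\|p\|\quad\text{and}\quad\|Q\zeta\|\le c_q\|q\|,\tag{1}$$
and is *skipped* otherwise. On acceptance, the columns
$$\frac{p-P\zeta}{\|q-Q\zeta\|},\qquad\frac{q-Q\zeta}{\|q-Q\zeta\|}\tag{2}$$
are appended to $P$ and $Q$, and the oldest pair is dropped if there are more than $s$. Then
$$\Gamma_k=Q^{\rm T}r_k,\qquad\bar r_k=r_k-Q\Gamma_k,\qquad x_{k+1}=x_k-P\Gamma_k+\beta_k\bar r_k.\tag{3}$$
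The method stops if $r_k=0$. For $s=2$ this is Algorithm 3 of Wei et al. (2022), since rescaling a stored pair does not change the iterates. We use their hypotheses.

**Assumption 1.** *The map $g$ has a fixed point $x^*$. On $\mathcal B=\{x:\|x-x^*\|<R_0\}$, we have $\|g'\|\le\kappa<1$ and $g'$ is $\hat\kappa$-Lipschitz. Moreover, $|1-\beta_k|+\kappa\beta_k\le\kappa_0<1$ for all $k$.*

### 3.2 Convergence with few or no restarts

Choose $\kappa_1\in(\kappa_0,1)$ and define
$$\lambda=\max\Big\{1,\frac{\sqrt s\,c_q}{\sqrt{1-c_q^2}}\Big\},\qquad K_0=\frac{\hat\kappa}{(1-\kappa)^2\sqrt{1-c_q^2}},$$
$$R=\min\Big\{\frac{(1-\kappa)R_0}{4},\ \frac{\kappa_1-\kappa_0}{K_0\,(6+\sqrt s/(1-\kappa_1))}\Big\}.$$
Note that $\lambda=1$ exactly when $c_q\le1/\sqrt{s+1}$. Let $k'$ denote the last restart at or before iteration $k$.

**Theorem 1.** *Suppose Assumption 1 holds and $x_0\in\mathcal B$. For as long as*
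$$\lambda^{k-k'}\|r_{k'}\|\le R,\tag{4}$$
*the iterates stay in $\mathcal B$ and, with $\theta_k=\|\bar r_k\|/\|r_k\|\le1$,*
$$\|r_{k+1}\|\le(\theta_k\kappa_0+\kappa_1-\kappa_0)\|r_k\|\le\kappa_1\|r_k\|.\tag{5}$$

**Corollary 1.** *Under the same hypotheses, (5) holds for all $k$ in each of the following cases.*

*(i) $c_q\le1/\sqrt{s+1}$, $\|r_0\|\le R$, and the method never restarts.*

*(ii) The restart period is $m$ and $\|r_0\|\le R\lambda^{-m}$.*

*(iii) $\|r_0\|\le R/2$, and the method restarts only when (4) would otherwise fail. It then reaches $\|r_k\|\le\epsilon$ with $O(\log\log(R/\epsilon))$ restarts as $\epsilon\to0$.*

The proofs are in Appendix A.1.

**Remark 1.** Case (i) has a price. Take $s=2$, constant $\beta$, and a strongly convex quadratic with Hessian $A$. Until the first skip, the successive columns $q_k$ are Lanczos vectors (Wei et al., 2022, Theorem 1), and
$$\Delta r_k=(I-\beta A)(\bar r_k-\bar r_{k-1})\ \parallel\ (I-\beta A)q_k.$$
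Put $b_k=|q_{k+1}^{\rm T}Aq_k|\le\|A\|$. If $c_q\le1/\sqrt3$, accepting $\Delta r_k$ requires $b_k\ge\sqrt2\,b_{k-1}$. So the first skip occurs within $O(1+\log(\|A\|/b_1))$ iterations, and the guaranteed equivalence with full-memory AM ends there. One would therefore prefer a larger $c_q$. The next theorem shows that restarts are then needed.

### 3.3 Divergence above the threshold

**Theorem 2.** *Let $s\ge2$, $1/\sqrt{s+1}<c_q<1$ and $c_p\ge c_q$. Consider any of these settings.*

*(a) $d=s+2$, $g(x)=x-\nabla f(x)$ with $f$ strongly convex, and $\beta_k=1$ for $k\ge3s-4$.*

*(b) $s=2$, $c_q>1/\sqrt2$, $d=4$, $g(x)=x-\nabla f(x)$ with $f$ strongly convex, and $\beta_k\equiv1$.*

*(c) $s=2$, $c_q\le1/\sqrt2$, $d=5$, and $\beta_k\equiv1$.*

*There are $\kappa<1$, $C>0$ and a sequence $\beta_k\in[1/2,1]$ of the stated form for which the following hold. All maps below are of the stated form, are $C^\infty$, fix $0$, and satisfy $\|g'\|\le\kappa$ and $\|g''\|\le1$ on $\mathbb R^d$.*

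*(i) There are a single map $g$ and a sequence of starting points tending to $0$, from each of which the restart-free iterates tend to infinity exponentially fast.*

*(ii) For every large $m$, there are a map $g$ and a point $x_0$ with $\|x_0\|\le e^{-m/C}$ such that the method with period $m$ has $\|x_k\|\ge1$ for some $k<m$.*

The proof is in Appendix A.2. Combining the two theorems answers our question.

**Corollary 2.** *Let $s\ge2$ and $c_p\ge c_q$. Assumption 1 guarantees local convergence of restart-free MST-AM if and only if $c_q\le1/\sqrt{s+1}$. For $s=2$, this remains true with $\beta_k\equiv1$.*

*Above the threshold, fix $\kappa$ and $\beta_k$ as in Theorem 2. Consider the largest radius from which the method with period $m$ stays in the open unit ball and converges, for all $g$ with $g(0)=0$, $\|g'\|\le\kappa$ and $\|g''\|\le1$. This radius is $e^{-\Theta(m)}$.*

**Remark 2.** The constant has a geometric explanation. In $\mathbb R^{s+1}$, the stored vectors cycle through an orthonormal basis $e_1,\dots,e_{s+1}$. Suppose the accepted differences all lie in a hyperplane $y^\perp$, where $\|y\|=1$. Then they reveal nothing about the direction $y$, although the stored vectors have components along it. A vector in $y^\perp$ that replaces $e_i$ can pass the angle test exactly when $|y_i|\le c_q$. A unit vector satisfying all these inequalities strictly exists exactly when $c_q>1/\sqrt{s+1}$.

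We use the slack to make the inherited error follow a Gauss–Seidel iteration for a slightly indefinite matrix, which is classically unstable (Reich, 1949). Most of the proof follows this error beyond the linear regime. It eventually produces an uphill step, after which the safeguard skips every pair that could correct it.

## 4 Conclusion

The restart in MST-AM can be dropped when $c_q\le1/\sqrt3$, and cannot in general be dropped for any larger constant. The threshold decreases as more pairs are stored. These are worst-case results in exact arithmetic. We report no experiments and make no claim about how often the instability occurs in applications.

Our lower bound does not cover $s=1$ or $c_p<c_q$. For $s=2$ and $1/\sqrt3<c_q\le1/\sqrt2$, we obtain either a gradient example with two mixing parameters different from one, or a non-gradient example with $\beta_k\equiv1$. Whether a gradient example with $\beta_k\equiv1$ exists in that range remains open.

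## A Proofs

For any matrix $A$, the update (3) gives
$$r_k-A\Delta x_k=(I-\beta_kA)\bar r_k+(Q+AP)\Gamma_k.\tag{6}$$
We call a pair $(p,q)$ *exact for $A$* if $q=-Ap$.

### A.1 Convergence

***Proof of Theorem 1.*** Let $A=I-g'(x^*)$, so that $\|A^{-1}\|\le1/(1-\kappa)$ and $\|I-\beta_kA\|\le\kappa_0$. For iterates in $\mathcal B$,
$$\|x_j-x^*\|\le\frac{\|r_j\|}{1-\kappa},\qquad\|\Delta x_j\|\le\frac{\|\Delta r_j\|}{1-\kappa},$$
$$\|\Delta r_j+A\Delta x_j\|\le\hat\kappa\max\{\|x_j-x^*\|,\|x_{j+1}-x^*\|\}\,\|\Delta x_j\|.\tag{7}$$

Assume the conclusion for all steps before $k$. Let $E_j$ be the largest column norm of $Q+AP$ at iteration $j$, with $E_{k'}=0$. An accepted pair has $\|\zeta\|\le c_q\|q\|$ and $\|q-Q\zeta\|\ge\sqrt{1-c_q^2}\,\|q\|$. By (2) and (7), its column in $Q+AP$ has norm at most
$$\frac{\|q+Ap\|+\sqrt s\,E_{j-1}\|\zeta\|}{\|q-Q\zeta\|}\le K_0\|r_{j-1}\|+\lambda E_{j-1}.$$
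Since $\lambda\ge1$, we have $E_j\le\lambda E_{j-1}+K_0\|r_{j-1}\|$ for $k'<j\le k$, whether or not the pair is accepted. Summing and using (4) gives $E_k\le K_0R/(1-\kappa_1)$. Hence, by (6),
$$\|r_k-A\Delta x_k\|\le\Big(\theta_k\kappa_0+\frac{\sqrt sK_0R}{1-\kappa_1}\Big)\|r_k\|\le\|r_k\|.$$

It follows that $\|\Delta x_k\|\le2\|r_k\|/(1-\kappa)$ and $\|x_{k+1}-x^*\|\le3\|r_k\|/(1-\kappa)<R_0$. Now (7) bounds $\|r_{k+1}-(r_k-A\Delta x_k)\|$ by $6K_0R\|r_k\|$. The definition of $R$ yields (5). ∎

***Proof of Corollary 1.*** In each case, (4) holds by induction because the residual norms decrease. For the count in (iii), we may assume $\lambda>1$. Let $\ell_j$ be the value of $\log(R/\|r\|)$ at the $j$-th restart. The next segment has more than $\ell_j/\log\lambda$ steps. Thus $\ell_{j+1}\ge(1+\log(1/\kappa_1)/\log\lambda)\,\ell_j$, with $\ell_0\ge\log2$. ∎

### A.2 Divergence

We use two matrices $A$ and $B$ that agree on a hyperplane $W$. The map will have residual $-Ax$, except on some small balls. Perturbations on these balls give the method a history that is exact for $B$ (Lemma 4). While the iterates remain in $W$, the stored vectors drift out of it (Lemma 1). A tiny component transverse to $W$ then triggers divergence (Lemmas 2 and 3).

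#### A.2.1 Setting

Write $c=c_q$ and $n=s+1$, and take indices modulo $n$. Let $e_1,\dots,e_n,z$ be an orthonormal basis of $\mathbb R^{n+1}$, and let $W=z^\perp$. Superscripts $W$ and $z$ denote the corresponding components. Choose a unit vector $y=\sum y_ie_i$ with
$$0<y_i<c,\qquad y_{i-1}^2y_i^2<(1-c^2)(1-y_{i-1}^2)\quad\text{for all }i,\qquad y_n^2<1-c^2.\tag{8}$$
If $c^2\le1/2$, the choice $y_i=1/\sqrt n$ works because $n\ge3$. If $c^2>1/2$, put $\varsigma=1-c^2$ and take, for small $\tau>0$,
$$y_1^2=\varsigma-\varsigma^2\tau,\qquad y_2^2=c^2-(1-\varsigma^2)\tau,\qquad y_3^2=\dots=y_n^2=\frac{\tau}{n-2}.\tag{9}$$
The middle condition of (8) holds for $i=2$ because $y_1^2<\varsigma$ and $y_2^2<1-y_1^2$. For other $i$, its left side is $O(\tau)$ and its right side exceeds $\varsigma^2$.

For small positive $\mu,\rho,\delta$, define
$$\Pi=I-yy^{\rm T}-zz^{\rm T},\quad T=\Pi-\delta yy^{\rm T},\quad B=I+\rho T,\quad A=B-(1-\mu)zz^{\rm T},$$
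and put $w_i=\Pi e_i=e_i-y_iy$. We choose $\mu$ first, in Lemma 2, and then $\rho$ and $\delta$. Unless stated otherwise, $\beta_k=1$, and constants $C$ and $O(\cdot)$ depend only on $c$ and $y$.

If the residual is $-Bx$ and the stored pairs are exact for $B$, then (6) gives
$$r_{k+1}=-\rho T\bar r_k\in W,\qquad P=-Q+O(\rho),\qquad\Delta x_k=-B^{-1}\Delta r_k.\tag{10}$$

A *frame* is an orthonormal basis $(u_1,\dots,u_n,\nu)$. The method is in *position $i$* if the columns of $Q$, from oldest to newest and up to sign, are $u_{i+1},\dots,u_{i-1}$. A *model frame* is a frame with $\Pi u_j=w_j$ for all $j$. Since $w_j^{\rm T}w_l=e_j^{\rm T}e_l-y_jy_l$, the model frames are exactly those with
$$u_j=w_j+y_j\tilde z,\qquad\tilde z\text{ a unit vector in }\operatorname{span}\{y,z\}.$$

For a model frame in position $i$,
$$(I-QQ^{\rm T})w_{i-1}=-y_{i-1}y_iu_i,\qquad(I-QQ^{\rm T})w_i=(1-y_i^2)u_i.\tag{11}$$
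Together with (8), this gives
$$\|Q^{\rm T}w_{i-1}\|>c\|w_{i-1}\|,\qquad\|Q^{\rm T}w_i\|=y_i\|w_i\|<c\|w_i\|.\tag{12}$$

For a general frame in position $i$ at time $k$, put
$$D=\max_j\|\Pi u_j-w_j\|+\sin\angle(r_k,w_{i-1}).$$
Suppose $D,\rho,\delta$ are small. By compactness, the frame is close to a model frame. By (10) and (11), $\Delta r_k$ is nearly parallel to $w_{i-1}$, while $r_{k+1}$, $r_{k+2}$ and $\Delta r_{k+1}$ are nearly parallel to $w_i$. So (12) shows that $\Delta r_k$ is skipped and $\Delta r_{k+1}$ is accepted. Here the first test in (1) passes by (10) and $c_p\ge c$. The method is then in position $i+1$. We call these two steps a *cycle*, with *middle* $k+1$.

#### A.2.2 Drift of the stored vectors

**Lemma 1.** *For every $\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\rho,\delta\le\varepsilon_0$, and run the method on the residual $-Bx$. At time $k_1$, suppose that $r_{k_1}\in W$, the stored pairs are exact for $B$, $D\le\varepsilon_0$, and $\|u_j-e_j\|\le\varepsilon_0$ for all $j$. Suppose also that the stored vectors have $0\le u_j^z\le\eta$, where the newest one attains $\eta>0$.*

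*Then the run consists of cycles, each starting with $D\le\varepsilon$. There is a time $K$, the middle of a cycle in position $s$, at which $\|u_j-w_j-y_jz\|\le\varepsilon$ for all $j$. Moreover,*
$$\eta\ge C^{-(K-k_1)},\qquad K-k_1\le C_{\varepsilon,\delta}\,(1+\log(1/\eta)).\tag{13}$$

*Proof.* **One cycle.** At the start of a cycle in position $i$, define
$$T_{jl}=u_j^{\rm T}Tu_l,\qquad b_j=u_j^{\rm T}T\nu,\qquad\mathcal E=\nu^{\rm T}T\nu.$$
Define $\psi$ by $\bar r_k\parallel u_i+\psi\nu$, and let $\omega=\|b\|+|\psi|$. Suppose $D,\omega,|\mathcal E|,\rho,\delta$ are all $O(\epsilon)$ for a small $\epsilon$. Then $T_{jl}=w_j^{\rm T}w_l+O(\epsilon)$.

The compression of $T$ to $\operatorname{range}(Q)^\perp=\operatorname{span}\{u_i,\nu\}$ is
$$S=\begin{pmatrix}T_{ii}&b_i\\b_i&\mathcal E\end{pmatrix}.$$
It maps every vector of slope $O(\omega)$ to one of slope $b_i/T_{ii}+O(\epsilon\omega)$. By (10), $\bar r_{k+1}=-\rho S\bar r_k$ and $\Delta r_{k+1}=\rho T(I+\rho S)\bar r_k$. The accepted difference is therefore parallel to a vector
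$$\hat d=T(u_i+O(\omega)\nu).\tag{14}$$

Consequently, the new frame is obtained by a plane rotation:
$$u_i'=u_i\cos\phi+\nu\sin\phi,\qquad\nu'=\nu\cos\phi-u_i\sin\phi,\qquad\phi=b_i/T_{ii}+O(\epsilon\omega).$$
Also $r_{k+2}\parallel T(u_i'+O(\epsilon\omega)\nu')$. Substitution gives
$$b_j'=b_j-\frac{T_{ji}b_i}{T_{ii}}+O(\epsilon\omega),\qquad\mathcal E'=\mathcal E-\frac{b_i^2}{T_{ii}}+O(\epsilon\omega^2),\qquad\psi'=O(\epsilon\omega).\tag{15}$$
For the last estimate, note that $\psi'=(b_i'+O(\epsilon\omega))/(-y_iy_{i+1}+O(\epsilon))$ and $b_i'=O(\epsilon\omega)$.

Applying $\Pi$ to $T\nu=\sum b_ju_j+\mathcal E\nu$ gives $\|\Pi\nu\|=O(\omega)$. Hence
$$\|\Pi u_i'-\Pi u_i\|=O(\omega^2),\qquad\sin\angle(r_{k+2},w_i)=O(\|\Pi u_i-w_i\|+\omega+\delta).\tag{16}$$

**The pattern persists.** Consider a sweep of $n$ cycles, starting with $D+\omega+|\mathcal E|\le\epsilon$. The estimates above apply throughout it, and $\omega$ grows by at most a constant factor. Let $\hat b_i$ be the value of $b_i$ just before $u_i$ is replaced. By (15), $\hat b_i$ differs from the initial $b_i$ by a bounded combination of the earlier $\hat b_j$, plus $O(\epsilon\omega)$. Thus $\|b\|\le C\|\hat b\|+O(\epsilon\omega)$.

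Put $\mathcal L=\mathcal E+\psi^2$. For small $\epsilon$, (15) shows that its value after the sweep satisfies
$$\mathcal L^+\le\mathcal L-\|\hat b\|^2-\psi^2+O(\epsilon\omega^2)\le\mathcal L-\omega^2/C.$$
Since $\mathcal L\ge-\delta$, any number of consecutive such sweeps obeys
$$\sum\omega^2\le C(\mathcal L_0+\delta),\qquad-\delta\le\mathcal E\le\mathcal L_0,$$
where $\mathcal L_0$ is the initial value of $\mathcal L$, and $\mathcal E$ is taken at the ends of the sweeps.

With (16), these inequalities bound $D+\omega+|\mathcal E|$ at the start of the next sweep. The bound is independent of the number of sweeps and tends to zero with $\varepsilon_0$. By induction, for small $\varepsilon_0$, every sweep starts with $D+\omega+|\mathcal E|\le\epsilon$.

**The frame turns from $y$ to $z$.** Put $Y_j=y^{\rm T}u_j$ and $Z_j=z^{\rm T}u_j$. Expand (14) as $\hat d=d_iu_i'-\sum_{j\ne i}d_ju_j$. The coefficients $d_i=1-y_i^2+O(\epsilon)$ and $d_j=y_iy_j+O(\epsilon)$ lie in $[1/C,1]$. Since $Tz=0$ and $Ty=-\delta y$,
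$$d_iZ_i'=\sum_{j\ne i}d_jZ_j,\qquad d_iY_i'=\sum_{j\ne i}d_jY_j-\delta(Y_i+O(\omega)).\tag{17}$$
In particular, the stored $Z_j$ stay nonnegative, and all of them exceed $\eta/C$ after $s$ cycles.

Fix a small $\varepsilon_1>0$ and take $\epsilon$ sufficiently small in terms of it. While all $Y_j\ge\varepsilon_1$, (17) and $Y_i'=Y_i+O(\omega)$ imply
$$Z_i'/Y_i'\ge(1+\delta/2)\min_{j\ne i}Z_j/Y_j.$$
The minimum over the stored vectors thus grows by a factor of at least $1+\delta/2$ every $s$ cycles. It cannot exceed $1/\varepsilon_1$. So some $Y_j$ falls below $\varepsilon_1$ within $O(\delta^{-1}\log(C/(\varepsilon_1\eta)))$ cycles.

At the first such time, $|Y_j|\le\varepsilon_1$. The nearby model frame then has $\tilde z=\pm z+O(\varepsilon_1)$, and the sign is positive because the stored $Z_j$ are nonnegative. Waiting at most $n$ further cycles gives $K$, provided $\varepsilon_1$ was chosen small in terms of $\varepsilon$.

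Finally, (17) increases the largest stored $Z_j$ by at most a constant factor per cycle. That quantity is at least $1/C$ at time $K$, which gives the first inequality in (13). ∎

#### A.2.3 Escape

**Lemma 2.** *There are $\mu\in(0,1/2]$ and $\varepsilon_2>0$, depending only on $c$ and $y$, with the following property. At time $K$, suppose the columns of $Q$, oldest first, are within $\varepsilon_2$ of $\pm(w_j+y_jz)$ for $j=n,1,\dots,s-1$. Suppose also that*
$$\rho,\quad\delta,\quad\|P+Q\|,\quad\sin\angle(r_K,\ w_s-2z/y_s)$$
*are at most $\varepsilon_2$. Then the run on the residual $-Ax$ satisfies, for all $k>K$,*
$$\|x_k^W\|\le|x_k^z|,\qquad\|r_k\|\ge\tfrac14(1+\mu)^{k-K-1}\|r_K\|.$$

*Proof.* First consider the limiting data $\rho=0$, $P=-Q$, $u_j=w_j+y_jz$ and $r_K=w_s-2z/y_s$. Then
$$\Delta x_K=r_K,\qquad\Delta r_K=-w_s+2\mu z/y_s,\qquad r_{K+1}=-2(1-\mu)z/y_s.$$
In particular, $\|r_{K+1}\|\ge\|r_K\|/3$. By (12), we can fix $\mu$ so small that both tests in (1) pass strictly and $\gamma_0:=1-y_s^2-2\mu>0$.

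The new stored pair has $q=-u_s$ and $p+q=r_{K+1}/\gamma_0$, and $u_n$ is dropped. While later pairs are skipped,
$$r_{k+1}=Mr_k,\qquad M=I-A+A(P+Q)Q^{\rm T}.$$
The range of $M$ is $\operatorname{span}\{z\}$, and
$$Mz=(1+\mu\vartheta)z,\qquad\vartheta=\frac{2(1-\mu)}{\gamma_0}-1>1.$$
By (8), $\|Q^{\rm T}z\|^2=1-y_n^2>c^2$.

Hence a sufficiently narrow closed double cone around $z$ has three properties. For nonzero $r$ in it, $Mr$ lies in its interior, $|(Mr)^z|>(1+\mu)|r^z|$, and $(M-I)r$ strictly fails the second test in (1). By compactness, these properties persist under small changes of the data. So do the acceptance of $\Delta r_K$ and the membership of $r_{K+1}$ in the cone. Every later pair is therefore skipped, and the conclusions follow from $x_k=-A^{-1}r_k$. ∎

**Lemma 3.** *Take the run of Lemma 1 with $\varepsilon,\rho,\delta$ sufficiently small. At time $k_1+1$, keep the stored pairs, add $\xi z$ to the iterate, and continue with the residual $-Ax$. There is $\xi$ with $|\xi|\le C\eta\|r_{k_1}\|$ for which the hypotheses of Lemma 2 hold at time $K$, and*
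$$(\rho/C)^{k-k_1}\|r_{k_1}\|\le\|r_k\|\le C\rho\|r_{k_1}\|\qquad(k_1<k\le K).\tag{18}$$

*Proof.* Both $A$ and $B$ preserve $W$ and $\operatorname{span}\{z\}$, and they agree on $W$. Thus $P^W=-B^{-1}Q^W$ remains true, and $\xi=0$ reproduces the run of Lemma 1. Up to scale, the state is determined by
$$Q,\qquad v=r^W/\|r^W\|,\qquad h=(P+Q)^{\rm T}z,\qquad a=r^z/\|r^W\|.$$
Put $\Gamma=Q^{\rm T}(v+az)$, $\bar v=v+az-Q\Gamma$ and $\alpha=a-h^{\rm T}\Gamma$. Then (3) and (6) give
$$v'=-\frac{T\bar v}{\|T\bar v\|},\qquad a'=\frac{a-\mu\alpha}{\rho\|T\bar v\|},$$
$$\frac{\Delta r}{\|r^W\|}=-v-\rho T\bar v-\mu\alpha z,\qquad\frac{\Delta x}{\|r^W\|}=B^{-1}(v+\rho T\bar v)+\alpha z.$$

Consider the compact set of states with a model frame in some position $i$, with $v$ parallel to $w_{i-1}$ or $w_i$, and with $h=0$ and $a=0$. On a fixed neighbourhood of this set, (11) bounds $\|T\bar v\|$ away from zero, and (12) fixes the outcomes of the tests. There $(Q',v',h')$ is a smooth function of $(Q,v,h,a)$, with derivative bounded by a constant $\Lambda$ independent of small $\rho,\delta$. Only the formula for $a'$ has $\rho$ in a denominator.

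Let $X_k$ be the distance of $(Q,v,h)$ at time $k$ from its value for $\xi=0$, where $h=0$. Thus $X_{k_1+1}=0$. Suppose $X_k\le|a_k|/4$ and $0<|a_k|\le a_*$, for a small constant $a_*$. Since $\mu\le1/2$ and $\|\Gamma\|,\|T\bar v\|\le2$,
$$\frac{a_{k+1}}{a_k}\ge\frac1{8\rho},\qquad X_{k+1}\le2\Lambda|a_k|\le16\Lambda\rho|a_{k+1}|\le\frac{|a_{k+1}|}4.\tag{19}$$
By induction, (19) holds for as long as $|a_k|\le a_*$.

Increase $|\xi|$ from zero, with either sign, until $|a_{K-1}|=a_*$. Along the way, $a_K$ is continuous in $\xi$. It therefore takes every value with $|a_K|\le a_*/(8\rho)$.

For $\xi=0$, the vector $v_K$ is close to $\pm w_s/\|w_s\|$. Choose $\xi$ so that $a_K=\mp2/(y_s\|w_s\|)$. Then $X_K=O(\rho)$, which gives the hypotheses of Lemma 2. The bounds (18) follow from $\|r_{k+1}^W\|=\rho\|T\bar v_k\|\,\|r_k^W\|$. Finally, (19) and (13) give, for small $\rho$,
$$\mu|\xi|=|a_{k_1+1}|\,\|r_{k_1+1}^W\|\le C(8\rho)^{K-k_1}\|r_{k_1}\|\le C\eta\|r_{k_1}\|.\qquad∎$$

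#### A.2.4 Starting from an empty history

In setting (c) only, add a basis vector $e_0$ and put $q_0=(e_0+e_3)/\sqrt2$. Extend $T$ by $Tq_0=-(3/\sqrt2)e_1$, and define $A,B$ by the same formulas as before. The original space $\mathbb R^4$ is invariant. The symbol $W$ continues to denote $\operatorname{span}\{e_1,e_2,e_3\}$.

**Lemma 4.** *In each setting, for all sufficiently small $\rho,\delta$, there are mixing parameters as in Theorem 2 with the following property. For every integer $N\ge2$ and all small $t>0$, there is a run $x_0,\dots,x_{k_1}$ from the empty history, with prescribed residuals $r_k=-Bx_k+\pi_k$ and $\pi_{k_1}=0$, that ends in a state satisfying the hypotheses of Lemma 1. It obeys*
$$\|x_0\|=t,\qquad\|x_{k+1}\|\le\tfrac23\|x_k\|,\qquad\|x_{k_1}\|\ge t^{C'},$$
$$\|\pi_k\|+|x_k^z|\le C'\|x_k\|^{N+1},\qquad\|x_{k_1}\|^N/C'\le\eta\le C'\|x_{k_1}\|^N,$$
*where $C'$ is independent of $t$.*

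*Proof.* Set $\pi_k=0$ unless specified otherwise. Suppose $\beta_k=1$ and both pairs involving $x_k$ are skipped. A small $\pi_k$ then leaves the stored pairs unchanged and adds $-B(I-(P+Q)Q^{\rm T})\pi_k$ to $r_{k+1}$. This matrix is $-I+O(\rho)$. So we can add any sufficiently small vector to $r_{k+1}$, using a perturbation of comparable size. We call this a *kick at $x_k$*.

All accepted pairs below are exact for $B$. As in Section A.2.1, it therefore suffices to check the second test in (1) with a fixed margin.

We first reach position $n$, with frame $(e_1,\dots,e_n,z)$ and a residual in $W$ parallel to $w_s+O(\rho+\delta)$. Let $\hat y_j=\sum_{l\ge j}y_le_l$. The compression of $B$ to $\operatorname{span}\{e_j,\dots,e_n\}$ is
$$B_j=(1+\rho)I-\rho(1+\delta)\hat y_j\hat y_j^{\rm T}.$$
By the Sherman–Morrison formula, the projection of $B_j^{-1}e_j$ onto $\operatorname{span}\{e_{j+1},\dots,e_n\}$ is a nonzero $O(\rho)$ multiple of $\hat y_{j+1}$.

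**Setting (a).** Stage $j=1,\dots,s$ begins at time $k=3j-3$, with $e_1,\dots,e_{j-1}$ stored and $r_k\parallel B_j^{-1}e_j$. For $j=1$, this is the choice of $x_0$. Normalize $r_k=B_j^{-1}e_j$. The difference $\Delta r_k=-\beta_kBr_k$ equals $-\beta_ke_j$ plus an $O(\rho)$ vector in $\operatorname{range}(Q)$. It is accepted, and $e_j$ is stored. If $j=s$, take $\beta_k=1$, which gives the required state.

If $j<s$, take $\beta_k=1/2$. Then $r_{k+1}=e_j/2+O(\rho)$, and $\bar r_{k+1}$ is a nonzero $O(\rho)$ multiple of $\hat y_{j+1}$. This is an eigenvector of $B_{j+1}$ with eigenvalue in $(1,2)$. Let $\beta_{k+1}$ be the reciprocal of that eigenvalue, and let $\beta_{k+2}=1$.

Then $r_{k+2}$ is a nonzero $O(\rho^2)$ multiple of $y-\hat y_{j+1}\in\operatorname{range}(Q)$, and $r_{k+3}=0$. Both $\Delta r_{k+1}$ and $\Delta r_{k+2}$ are skipped. Returning to the original scale, a kick at $x_{k+2}$ makes $r_{k+3}=\|x_{k+2}\|^{N+1}B_{j+1}^{-1}e_{j+1}$ and begins the next stage.

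**Setting (b).** Start with $r_0\parallel B^{-1}e_1$. This stores $e_1$ and gives $r_1\parallel w_1+O(\rho+\delta)$ and $\bar r_1\parallel\hat y_2$. The compression of $T$ to $\operatorname{span}\{e_2,e_3\}$ has eigenvalue $\gamma=y_1^2+O(\delta)$ on $\hat y_2$, and eigenvalue $1$ on $\check y=y_3e_2-y_2e_3$.

Apply a kick along $\check y$ at $x_2$. While pairs are skipped,
$$\bar r_k\parallel\hat y_2+\sigma_k\check y,\qquad\sigma_1=\sigma_2=0,\qquad\sigma_k=\sigma_3\gamma^{3-k}\quad(k\ge3),$$
$$\Delta r_{k+1}\parallel F(\sigma_k)+O(\rho+\delta),\qquad F(\sigma)=-y_1w_1+\sigma\check y.$$
Choose $\sigma_3>0$ within a factor $1/\gamma$ of $\|x_2\|^N$ so that, for some $l$,
$$\sigma_l=\frac{\gamma(1+\rho\gamma)y_3}{(1+\rho)y_2}=\sigma_*+O(\rho+\delta),\qquad\sigma_*=\frac{y_1^2y_3}{y_2}.$$
This choice makes $e_3^{\rm T}\Delta r_{l+1}=0$ exactly.

The squared cosine between $F(\sigma)$ and $e_1$ is $(1-y_1^2)/(1+\sigma^2/y_1^2)$, which decreases for $\sigma\ge0$. By (9), its values at $y_1^2\sigma_*$ and $\sigma_*$ are, respectively,
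$$c^2+(\varsigma^2-\varsigma^3)\tau+O(\tau^2)>c^2,\qquad c^2-(\varsigma-\varsigma^2)\tau+O(\tau^2)<c^2.$$
Thus $\Delta r_1,\dots,\Delta r_l$ are skipped. The difference $\Delta r_{l+1}$ is accepted and stores $e_2$. Since $\bar r_{l+1}\parallel e_2+O(\rho)$, we reach the required state.

**Setting (c).** Start with $r_0\parallel B^{-1}q_0$, which stores $q_0$. Then $r_1\parallel B^{-1}e_1$, and $\Delta r_1=-\rho T(\bar r_1-\bar r_0)$ is a nonzero multiple of $Tq_0$. So $e_1$ is stored next.

For $r\in W$, let $\tilde r$ be its projection onto $\operatorname{span}\{e_2,e_3\}$. We have $r_2\in W$, $r_2\parallel w_1+O(\rho+\delta)$ and $\tilde r_2=\tilde r_1\parallel\hat y_2$. While pairs are skipped,
$$r_{k+1}=-\rho\big(T\tilde r_k+\tfrac32(e_3^{\rm T}\tilde r_k)e_1\big)\in W.$$
We repeat the construction of (b) one step later, with $\tilde r$ in place of $\bar r$. Now $y_j=1/\sqrt3$ and $\sigma_*=1/3$, and $F(\sigma)$ is replaced by a multiple of
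$$\big(\tfrac56-\tfrac32\sigma,\ \tfrac13+\sigma,\ \tfrac13-\sigma\big).$$

Its squared cosine with $\operatorname{range}(Q)$ is at least $9/14>c^2$ for $0\le\sigma\le1/9$, and equals $1/5<c^2$ at $\sigma=1/3$. The squared cosine for $w_1$ is at least $2/3$. So the tests have the same outcomes as in (b). The accepted difference lies in $\operatorname{span}\{e_1,e_2\}$ and is orthogonal to $q_0$. It stores $e_2$ and drops $q_0$, after which the whole state lies in $\mathbb R^4$.

**Introducing the $z$-component.** In every setting, run two more cycles. Let $k$ be the middle of the first, which is in position $i=n$, and put $k_1=k+3$. Set $\pi_k=\pi_{k+1}=\theta z$, where $|\theta|$ is the $(N+1)$-th power of the unperturbed $\|x_{k_1}\|$. For small $t$ the outcomes of the tests are unchanged. The accepted pairs, with differences $\Delta r_k$ and $\Delta r_{k+2}$, are still exact for $B$. By (6),
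$$r_k^z=\theta,\qquad r_{k+1}^z=0,\qquad r_{k+2}^z=-\theta,\qquad r_{k+3}^z=0.$$

Write $r_k^W\approx a_0w_i$. Then (10) and (11) give
$$r_{k+2}^W\approx-\rho^2a_0(1-y_i^2)y_iy_{i+1}w_{i+1}.$$
Choose $\theta$ with the sign of $a_0$. Both new frame vectors then have positive $z$-components, of orders $|\theta|/\|r_k\|$ and $|\theta|/\|r_{k+2}\|$ respectively. The newer one is the larger, and any other stored vectors lie in $W$. Also $D$ and $\|u_j-e_j\|$ are $O(\rho+\delta)+o(1)$ as $t\to0$. This gives the hypotheses of Lemma 1 and the bounds on $\eta$.

For small $t$, each step above reduces $\|x_k\|$ by a factor $1/2+O(\rho)$ or $O(\rho)$. Setting (a) has a fixed number of stages, each changing the scale by a fixed power. Settings (b) and (c) have $O(N\log(1/t))$ steps, whose reduction factors are bounded below independently of $t$. Hence $\|x_{k_1}\|\ge t^{C'}$. The bounds on $\pi_k$ and $x_k^z$ follow from the chosen sizes of the kicks and of $\theta$. ∎

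#### A.2.5 Construction of the map

***Proof of Theorem 2.*** Fix $\mu$, and then $\rho,\delta$, so that Lemmas 1–4 apply. Given $N$ and small $t$, take $x_0,\dots,x_{k_1}$ from Lemma 4 and $\xi$ from Lemma 3. Put $\tilde x_k=x_k+\xi z$. For $k\le k_1$, the vectors
$$v_k:=r_k+A\tilde x_k=\pi_k-(1-\mu)x_k^zz+\mu\xi z$$
satisfy $\|v_k\|=O(\|x_k\|^{N+1})$. From here on, constants may depend on everything except $t$.

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. Define
$$\Phi(x)=\sum_{k=0}^{k_1}v_k^{\rm T}(x-\tilde x_k)\,\chi\Big(\frac{10(x-\tilde x_k)}{\|x_k\|}\Big),\qquad g(x)=x-Ax+\nabla\Phi(x).$$
For small $t$, the supporting balls are disjoint. They avoid both the ball $\|x\|\le\|x_{k_1}\|/2$ and the cone of vectors within angle $\pi/4$ of $\pm z$. All derivatives of $\Phi$ up to order $N+1$ are $O(t)$.

Since $\|I-A\|=1-\mu$, we obtain $\|g'\|\le\kappa:=1-\mu/2$ and $\|g''\|\le1$. In settings (a) and (b), $g=x-\nabla f$ for the $\mu/2$-strongly convex function $f=\frac12x^{\rm T}Ax-\Phi$.

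Start the method on $g$ at $\tilde x_0$. We have $g(\tilde x_k)-\tilde x_k=r_k$, and (1)–(3) commute with translations of the iterates. So the method visits $\tilde x_0,\dots,\tilde x_{k_1}$ and then $x_{k_1+1}+\xi z$. The difference $\Delta r_{k_1}$ is still skipped, because $\xi=o(\|r_{k_1}\|)$.

By (18), the iterates described in Lemma 3 have norm at most $\|x_{k_1}\|/2$ up to time $K$, since $\rho$ is small compared with $\mu$. By Lemma 2, all later iterates lie in the cone. None of them meets the support of $\Phi$. They are therefore the actual iterates on $g$, and they tend to infinity exponentially fast.

*Part (ii).* Take $N=2$. Lemma 4, (13) and (18) give $K=O(\log(1/t))$ and $\|r_K\|\ge t^{O(1)}$. By Lemma 2, an iterate has norm at least one after $O(\log(1/t))$ steps in total. Take $t=\frac12e^{-m/C}$ with $C$ large. This iterate then occurs before the restart at $k=m$.

*Part (i).* Construct $\Phi_N$ successively for $N=2,3,\dots$. Choose $t_N\le2^{-N}$ so small that all derivatives of $\Phi_N$ up to order $N+1$ have norm at most $2^{-N}\mu$. Require also that $4t_N$ be smaller than the norm of every iterate of every earlier run. This is possible because each such run avoids $0$ and tends to infinity.

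The sum $\Phi=\sum_N\Phi_N$ is $C^\infty$. The resulting map $g$ fixes $0$ and satisfies the same derivative bounds. The $N$-th run avoids the supports of all later terms by the choice of their scales. It avoids those of all earlier terms because it stays in the ball of radius $2t_N$ until it enters the cone. Thus every run is a run on this single map $g$, and the starting points tend to $0$. ∎
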